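# Why Do Low Entropy Inputs Generalize? A One-Sided Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A small input entropy is enough to make every binary classifier generalize. According to a theorem of Hafez-Kolahi, Kasaei and Soleymani-Baghshah, $\big(2^{6H(X)/\epsilon}+\log\frac1\delta\big)/\epsilon^2$ samples give $\epsilon$-$\delta$ generalization for any learning algorithm. Their proof covers the hypothesis space, splits the generalization gap into three parts, and uses four lemmas. In this paper, the theorem is derived from a single union bound. Complementing a classifier reverses the sign of its gap, so only one sign has to be studied. For that sign, the training errors on improbable inputs can be discarded without being estimated. The proof reaches the exact constants in the statement, whereas the original calculation loses a constant factor. It also shows that $6$ can be replaced by $4$, and by the optimal value $1$ at the price of a factor $(1+H(X)/\epsilon)^2$.

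**Keywords:** Entropy; Generalization Bound; Sample Complexity.

## 1. Introduction

A small training error says something about unseen data only when the learning problem is restricted. Classical theory places the restriction on the hypotheses. The literature on the Information Bottleneck (IB) suggests placing it on the input, by asking that each sample carry few bits.

The IB generalization bounds of Shamir et al. (2010) and Vera et al. (2018) are for finite alphabets, and their constants depend on the smallest input probability. Tishby (2018) argued heuristically that the number of required samples should instead be exponential in the entropy. Hafez-Kolahi et al. (2019) turned this idea into a theorem for arbitrary discrete inputs, and found that the exponent must also contain $1/\epsilon$. Their proof replaces the learned hypothesis by a member of a finite cover, and then bounds the cost of this replacement under both the true and the empirical distribution.

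A related line of work studies the total variation distance between a distribution and its empirical version. On a finite alphabet, a union bound over all subsets is enough (Weissman et al., 2003; see also Canonne, 2020). On countable alphabets, Berend and Kontorovich (2012) bounded the expected distance and applied McDiarmid's inequality, and Cohen et al. (2020) obtained data-dependent bounds. Han et al. (2015) determined the asymptotic worst expected distance under an entropy constraint. More recently, Suzuki and Wang (2025) bounded the generalization gap of symmetric algorithms using Rényi entropies.

In this paper, it is shown that the entropy bound needs neither the two-sided approximation of the first approach nor the concentration of a supremum used in the second.

The ingredients are known. The set of probable inputs, and its analysis by Markov's inequality, are taken from Hafez-Kolahi et al. (2019), and also appear in Han et al. (2015). The one-sided union bound over events is the finite alphabet argument mentioned above. Approximation from below is one half of the classical bracketing method (Pollard, 1984, Chapter II). The contribution is the observation that, when the error sets are truncated instead of the hypotheses, this half proves the whole theorem.

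The contributions are listed in Section 2 and the notation is fixed in Section 3. The complete proof is in Section 4, followed by a comparison with the earlier approaches. The best constant in the exponent is found in Section 5, and Section 6 concludes.

## 2. Summary of Contributions

1. **A short proof of the sample complexity bound.** The main theorem of Hafez-Kolahi et al. (2019) is proved with its stated constants (Theorem 2). Markov's inequality, Hoeffding's inequality for a coin, and the union bound are each used once. No other result is used.

2. **The optimal constant in the exponent.** Another value of the single parameter in the proof gives the exponent $H(X)/\epsilon$ (Corollary 3), which cannot be improved (Proposition 4). The proof of Theorem 2 does not depend on this part.

## 3. Definitions

Let $\mathcal X$ be countable, and let $\rho$ be a distribution on $\mathcal X\times\{0,1\}$ with input marginal $\rho(x)$. The entropy $H=H(X)=\mathbb E\big[\log\frac1{\rho(X)}\big]$ is assumed to be finite. Throughout, $\log$ has base $2$ and $\ln$ has base $e$.

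The training set $S=\{(x_i,y_i)\}_{i=1}^N$ consists of independent draws from $\rho$, and $\rho_S(E)$ is the fraction of them that lie in a set $E$. The true and empirical errors of $f:\mathcal X\to\{0,1\}$ are
$$R(f)=\rho\{(x,y):f(x)\ne y\},\qquad R_S(f)=\rho_S\{(x,y):f(x)\ne y\}.$$
An algorithm $\mathcal A$ has *$\epsilon$-$\delta$ generalization* if
$$\Pr\{|R(\mathcal A(S))-R_S(\mathcal A(S))|\ge\epsilon\}\le\delta .$$
This is trivial for $\delta\ge1$, so $0<\delta<1$ is assumed in the proofs.

The following case of the inequality of Hoeffding (1963) is used. For a fixed set $E$ and $t>0$,
$$\Pr\{\rho(E)-\rho_S(E)\ge t\}\le e^{-2Nt^2}.\tag{1}$$
Its standard proof is recalled in Appendix A.

## 4. Sample Complexity Bound

The idea is to forgive every mistake made on an improbable input. This leaves finitely many possible sets of mistakes. It lowers the true error only slightly, and it cannot raise the empirical error, whatever the sample is. Hence a classifier that overfits still overfits after its mistakes on improbable inputs are forgiven.

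**Lemma 1 (One-Sided Truncation).** *Let $0<\eta<\epsilon$ and $k=2^{H/\eta}$. Then, with $f$ ranging over all functions $\mathcal X\to\{0,1\}$,*
$$\Pr\{\exists f:\ |R(f)-R_S(f)|\ge\epsilon\}\le 2^k e^{-2N(\epsilon-\eta)^2}.\tag{2}$$

*Proof.* The set $T=\{x:\rho(x)\ge1/k\}$ has at most $k$ elements. By Markov's inequality,
$$\Pr\{X\notin T\}=\Pr\Big\{\log\tfrac1{\rho(X)}>\tfrac H\eta\Big\}\le\eta$$
(if $H=0$, then $X$ is almost surely constant and this probability is $0$). The sets
$$E_f=\{(x,y):\ x\in T,\ f(x)\ne y\}$$
depend only on the values of $f$ on $T$, so they form a fixed family with at most $2^k$ members.

Suppose that $|R(f)-R_S(f)|\ge\epsilon$ for some $f$. The errors of $1-f$ are $1-R(f)$ and $1-R_S(f)$. Passing to $1-f$ if necessary, we may therefore assume that $R(f)-R_S(f)\ge\epsilon$. Since
$$\rho(E_f)\ge R(f)-\eta\qquad\text{and}\qquad\rho_S(E_f)\le R_S(f),\tag{3}$$
it follows that $\rho(E_f)-\rho_S(E_f)\ge\epsilon-\eta$. Applying (1) to each member of the family and summing gives (2). ∎

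**Theorem 2 (Sample Complexity under Limited Entropy; Hafez-Kolahi et al., 2019, Theorem 5).** *For every discrete distribution $\rho$, every learning algorithm $\mathcal A$, and all $\epsilon,\delta>0$,*
$$N\ge\frac{2^{6H(X)/\epsilon}+\log\frac1\delta}{\epsilon^2}\quad\Longrightarrow\quad\Pr\{|R(\mathcal A(S))-R_S(\mathcal A(S))|\ge\epsilon\}\le\delta .$$

*Proof.* Take $\eta=\epsilon/6$, so that $k=2^{6H/\epsilon}$. Since $2(5/6)^2>1$, the right side of (2) is at most $e^{k-N\epsilon^2}\le e^{-\log(1/\delta)}\le\delta$. ∎

Since $2(3/4)^2>1$ as well, the same line proves the theorem with $4$ in place of $6$. It also remains valid with $\ln\frac1\delta$ in place of $\log\frac1\delta$. Randomized algorithms are included, because (2) covers all classifiers at once.

### Remark 1: Truncated Errors vs Truncated Hypotheses

Hafez-Kolahi et al. (2019) replace $f$ by the classifier that agrees with $f$ on $T$ and predicts $0$ elsewhere. This can create mistakes as well as remove them, so the empirical error may move in either direction. Their proof consequently has four preparatory steps:

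- a three-part decomposition of the gap (their Lemma 1);
- a comparison of errors through the probability of disagreement (their Lemma 2);
- a cover of the hypothesis space (their Lemma 3);
- a separate concentration bound for the fraction of samples outside $T$ (their Lemma 4).

The set $E_f$ is in general not the error set of any classifier, but it is contained in the error set of $f$. This inclusion gives the second inequality in (3) for every sample. Only the count and the Markov estimate from their Lemma 3 are retained, and both are proved above. The other three lemmas are not needed. In particular, the number of samples outside $T$ is never estimated.

This is also what makes the stated constants attainable. With the parameters chosen there and $k=2^{6H/\epsilon}$, the three-part decomposition bounds the failure probability by
$$2\cdot2^ke^{-2N\epsilon^2/9}+e^{-N\epsilon^2/18}.$$
At $N\epsilon^2=k+\log\frac1\delta$, the first term already exceeds $\delta$, because $2/9<\ln2$. That calculation therefore gives the theorem only after the sample size is multiplied by an absolute constant. These comparisons refer to the arXiv version. The abstract of the journal version (Hafez-Kolahi et al., 2020) states the bound with unspecified constants.

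### Remark 2: The Route through Total Variation

A bound of the same form can be assembled from the literature on distribution estimation. The gap is first bounded by the total variation distance between $\rho$ and $\rho_S$. The expectation of this distance is then estimated as in Han et al. (2015, proof of Theorem 3). That step uses two bounds on the mean absolute deviation of a binomial variable, the Markov estimate for the improbable atoms, and the Cauchy–Schwarz inequality for the probable ones. Finally, the distance is shown to have bounded differences and McDiarmid's inequality is applied, as in Berend and Kontorovich (2012).

Of these steps, Lemma 1 keeps only the Markov estimate. No expected supremum is computed, and concentration is needed only for a sum of independent coin flips. A bound of this last kind is part of the theorem itself: for $H=0$, Theorem 2 says that the empirical frequency of a coin is off by $\epsilon$ or more with probability at most $2^{1-N\epsilon^2}$.

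## 5. Tightness of the Exponent

In Lemma 1 the mass outside $T$ is charged only once, so $\eta$ may be taken close to $\epsilon$. This lowers the constant in the exponent to $1$.

**Corollary 3 (Exponent $H/\epsilon$).** *Every learning algorithm has $\epsilon$-$\delta$ generalization when*
$$N\ge\Big(1+\frac H\epsilon\Big)^2\,\frac{2^{H/\epsilon}+\log\frac1\delta}{\epsilon^2}.$$

*Proof.* For $H=0$ this is Theorem 2. Otherwise, put $u=H/\epsilon$ and $\eta=\epsilon u/(1+u)$. Then $k=2\cdot2^u$ and $\epsilon-\eta=\epsilon/(1+u)$, so the right side of (2) is at most
$$\exp\Big(2\cdot2^u-\frac{2N\epsilon^2}{(1+u)^2}\Big)\le e^{-2\log(1/\delta)}\le\delta.\qquad∎$$

For the converse, consider a distribution with one large atom and a long uniform tail. Such distributions were used for lower bounds by both Han et al. (2015) and Hafez-Kolahi et al. (2019).

**Proposition 4 (Matching Lower Bound).** *Let $0<\epsilon<\frac12$, $\gamma\ge2\epsilon$ and $u=\gamma/\epsilon$. If $1\le N\le\epsilon2^u/(4eu)$, then there are a distribution with $H(X)\le\gamma$ and an empirical error minimizer whose generalization gap is at least $\epsilon$ with probability $1$.*

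*Proof.* Put $\theta=\epsilon u/(u-1)\in(\epsilon,1)$ and $M=\lceil uN\rceil\le2uN$. Give mass $1-\theta$ to one input and mass $\theta/M$ to each of $M$ others, and let every label be $1$. Using $(1-\theta)\ln\frac1{1-\theta}\le\theta$,
$$H(X)\le\theta\log\frac{eM}\theta\le\theta\log\frac{2euN}\epsilon\le\theta(u-1)=\gamma .$$
Let the algorithm predict $1$ on the observed inputs and $0$ elsewhere. Its empirical error is $0$. At least $M-N$ of the tail inputs are unobserved, so its true error is at least $\theta(1-N/M)\ge\theta(1-1/u)=\epsilon$. ∎

Now fix $\gamma>0$ and $\delta\in(0,1)$. Let $c_\gamma(\epsilon,\delta)$ be the least sample size from which on every algorithm has $\epsilon$-$\delta$ generalization for every distribution with $H(X)\le\gamma$. The last two results give
$$\log c_\gamma(\epsilon,\delta)=\frac\gamma\epsilon+O\Big(\log\frac1\epsilon\Big)\qquad\text{as }\epsilon\to0 .$$
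The leading term agrees with the asymptotic total variation rate $\gamma/\log N$ of Han et al. (2015, Corollary 5). Thus the short proof loses nothing in the leading term of the exponent.

## 6. Discussion

The entropy bound turns out to be the finite alphabet union bound together with one set inclusion. The entropy serves only to provide a set $T$ of at most $2^{H/\eta}$ inputs with probability at least $1-\eta$. If a smaller set with this probability is known for a particular distribution, its size can replace $k$ in (2).

The proof also shows where a fixed representation is needed. The set $T$ may depend on $\rho$, but the family of events $E_f$ must be determined before the sample is drawn. If an encoder is learned from the same sample, these events depend on $S$ and (1) no longer applies to them. This is consistent with the overfitting encoder exhibited by Hafez-Kolahi et al. (2019).

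## Appendix A. Hoeffding's Inequality for a Coin

Let $p=\rho(E)$, and let $B$ be the indicator that one draw lies in $E$. Put
$$\psi(\lambda)=\ln\mathbb E\,e^{\lambda(p-B)}=\lambda p+\ln(1-p+pe^{-\lambda}).$$
Then $\psi(0)=\psi'(0)=0$ and $\psi''(\lambda)=q(1-q)\le\frac14$, where $q=pe^{-\lambda}/(1-p+pe^{-\lambda})$. Hence $\psi(\lambda)\le\lambda^2/8$. For $\lambda>0$, independence and Markov's inequality give
$$\Pr\{p-\rho_S(E)\ge t\}\le e^{-N\lambda t+N\lambda^2/8}.$$
Taking $\lambda=4t$ gives (1).
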